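\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_F}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Predictable Feature Analysis with a Bounded Relaxation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans ahead needs features of its input that can be forecast from their own past. Predictable Feature Analysis (PFA) searches for them by relaxing a non-convex problem. Its relaxation gap theorem covers only features with zero prediction error, and only the maximal number of them. We treat arbitrary errors and any number of features. For stationary signals and first-order linear prediction, we present a semidefinite relaxation and a randomized rounding procedure that extract exactly $r$ features whose error is at most an absolute constant times the global optimum. The constant depends neither on the dimensions nor on any spectral gap. We prove that this restriction on the order is necessary: for every higher order, it is NP-hard to decide whether the optimum is zero. For all orders we bound the error of the original PFA relaxation by an explicit, signal-dependent multiple of the optimum, which answers a question of Richthofer and Wiskott. We also show that their theorem lacks a hypothesis, and that iterating their relaxation makes this hypothesis unnecessary.
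\end{abstract}

\section{Introduction}

A model of a high-dimensional sensory stream is useful for planning only if it can be run forward in time. If the model keeps few features, these must therefore be predictable from their own past, without help from the discarded part of the input. Predictable Feature Analysis (PFA), introduced by Richthofer and Wiskott \cite{pfa}, turns this demand into an optimization problem: find $r$ uncorrelated components of unit variance for which an auto-regressive model of order $p$ has the least error.

Since the predictor changes with the features, the problem is not convex. PFA relaxes it by allowing the predictor to see the whole input. The justification is the relaxation gap theorem \cite[Theorem 2]{pfa}, according to which nothing is lost if the optimal error is zero and $r$ is maximal with this property. Measured signals hardly ever have zero error. For small errors, \cite{pfa} appeals to continuity and poses quantitative bounds as an open problem.

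Our main result, theorem \ref{thm:main}, needs neither zero error nor maximality. For $p=1$ and stationary input, it gives a tractable relaxation whose gap is at most an absolute constant factor, and an algorithm that finds features within this factor of the global optimum. On an arbitrary finite training phase, an explicit boundary term is added. Theorem \ref{thm:hard} shows that no efficient algorithm has such a guarantee for any $p\ge2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For these orders, and for general prediction models, theorem \ref{thm:iter} gives a bound that is still linear in the optimal error, with a factor that depends on the signal. It also repairs the original theorem, to which section \ref{sec:fail} gives a counterexample.

Several lines of work are related. The relaxation of PFA is equivalent to the canonical analysis of Box and Tiao \cite{bt}. Dong, Qin and Boyd \cite{dqb} study the unrelaxed problem, solve one special case exactly and give a heuristic for the others. Related objectives appear in \cite{dca,mq}. For $p=1$, the task is to find a nearly invariant subspace of the Koopman operator. In that field, Haseli and Cort\'es \cite{ssd} compute the largest exactly invariant subspace by repeated pruning, and Conradie et al.\ \cite{pad} select observables by principal angles. Shah and Cort\'es \cite{sc} prune principal vectors and bound how well approximate eigenfunctions are retained. Theorem \ref{thm:iter} carries the pruning idea of \cite{ssd,sc} over to general models, and its part (a) is essentially known from these papers for linear prediction with $p=1$. We are not aware of an earlier polynomial-time method whose error is within a signal-independent factor of the optimum for general $r$.

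Our tools have precedents as well. The matrix inequality in our relaxation is that of the semidefinite program for quantum fidelity \cite{wat}. We round by volume sampling \cite{dr}, which has been used to round convex programs in experimental design \cite{nst}. The idea behind lemma \ref{lem:vol} is the familiar one that a measurement does not increase the quantum Fisher information on average.

\section{Extracting predictable features}

The input $z(t)\in\R^n$ is sphered, i.e.\ $\av{z}=0$ and $\av{zz^T}=I$. Here $\av{\cdot}$ is the average over a training phase or an expectation. We call $z$ \emph{stationary} if $\av{z(t-i)z(t-j)^T}$ depends only on $i-j$. This holds for stationary processes and for periodic signals averaged over a period. Appendix \ref{sec:notation} lists further notation.

\subsection{Recall PFA}

Let $U\subseteq\R^n$ be a subspace, and let the columns of $A$ be an orthonormal basis of $U$. The features $A^Tz$ have the prediction error
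\begin{equation}\label{eq:err}
\err(U):=\min_{B_1,\dots,B_p}\av{\Big|A^Tz(t)-\sum_{i=1}^pB_iA^Tz(t-i)\Big|^2},
\end{equation}
which does not depend on the basis. The PFA problem asks for
\[
\opt_r:=\inf\{\err(U):\dim U=r\}.
\]
Let $R_U$ be the covariance of the optimal residual in \eqref{eq:err}, regarded as an operator on $U$. Then $\err(U)=\tr R_U$. The relaxation of \cite{pfa}, which we call the \emph{residual relaxation}, minimizes $\tr(P_UR_{\R^n})$ over all $U$ of dimension $r$. It is solved by eigenvectors for the $r$ smallest of the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $R_{\R^n}$.

\subsection{Limits of the residual relaxation}\label{sec:fail}

Take a training phase of length $4m$ with $m$ large. Let $\eta$ be the $4m$-periodic signal that equals $\sqrt{2m}$ at $t\equiv0$, equals $-\sqrt{2m}$ at $t\equiv2m$ and vanishes elsewhere. Any $2m$ consecutive shifts of $\eta$ are orthonormal, and they are orthogonal to $1$ and $(-1)^t$. For $p=r=1$ and $0\le\alpha<1$ consider
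\begin{equation}\label{eq:ex}
z(t)=\big(\sqrt{1-\alpha}\,(-1)^t+\sqrt\alpha\,\eta(t-3),\ \eta(t),\ \eta(t-1)\big)^T.
\end{equation}
Then $R_{\R^3}=\diag(\mu,1,0)$ with $\mu=1-(1-\alpha)^2$. On its own, the first component has error $\mu$ and the third has error $1$.

For $\alpha=0$ we have $\opt_1=0$. A subspace of zero error lies in $\ker R_{\R^3}$, and this plane has error $1$. So $r=1$ is maximal, and the hypotheses of \cite[Theorem 2]{pfa} hold. Yet the third component is a global solution of the relaxation. The proof in \cite{pfa} infers $\lambda_{r+1}>0$ from the maximality of $r$, and this inference fails here. Breaking ties differently does not rescue continuity. For $\alpha>0$ the third component is the only solution of the relaxation, although $\opt_1\le\mu\to0$ as $\alpha\to0$.

One can instead discard only the worst direction, refit, and repeat. This solves \eqref{eq:ex}, but it still loses an unbounded factor. On the delay line $z(t)=(\eta(t),\dots,\eta(t-n+1))^T$, it discards the most recent component in every round and ends with error $1$. In contrast,
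\[
\opt_1=1-\max_{|a|=1}\Big(\sum_ia_ia_{i+1}\Big)^2=\sin^2\frac{\pi}{n+1}.
\]

\subsection{A semidefinite relaxation}\label{sec:sdp}

Let $z$ be stationary and $p=1$. The matrix $C:=\av{z(t)z(t-1)^T}$ is a contraction, and
\begin{equation}\label{eq:errC}
\err(U)=\dim U-\fro{A^*CA}^2 .
\end{equation}
We use \eqref{eq:errC} to define $\err$ for complex subspaces $U\subseteq\C^n$ too.

In the examples, the residual relaxation uses a part of the past that it never has to predict. The following relaxation prevents this by weighting present and past with the same fractional projector $P$:
\begin{equation}\label{eq:sdp}
\rho_r:=\min\Big\{r-\tr(C^TK):\ \begin{pmatrix}P&K\\K^T&P\end{pmatrix}\succeq0,\ \ P\preceq I,\ \ \tr P=r\Big\}.
\end{equation}
A real oscillation occupies two dimensions, so odd $r$ needs one more term. We put $\rho':=1-\frac12\norm{C+C^T}$ and define the \emph{relaxed value}
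\[
\ell_r:=\rho_r\quad\text{for even }r,\qquad \ell_r:=\max(\rho_r,\rho')\quad\text{for odd }r.
\]
For the rounding we identify $\R^n$ with the first $n$ coordinates of $\R^{2n}$ and use the orthogonal dilation \cite{hal}
\[
S:=\begin{pmatrix}C&(I-CC^T)^{1/2}\\(I-C^TC)^{1/2}&-C^T\end{pmatrix}.
\]
The algorithm has four steps.
\begin{enumerate}
\item Find a feasible point $(P,K)$ of \eqref{eq:sdp} with value $\rho\le\rho_r+\delta$.
\item Put $Y:=(1-\frac1{20r})\diag(P^{1/2},0)\in\R^{2n\times2n}$ and $X:=2Y(I-Y^2)^{-1}$. Let $O$ be an orthogonal polar factor of $YSY$, and let $Q$ be a unitary matrix of eigenvectors of $O$.
\item Draw a set $J$ of columns of $XQ$ with probability proportional to their Gram determinant. Let $U_J\subseteq\C^n$ be their span. Stop with failure if $|J|<r$.
\item Turn $U_J$ into a real subspace by lemma \ref{lem:real}, and reduce its dimension to $r$ by lemma \ref{lem:trim}.
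\end{enumerate}
For $r<n$, problem \eqref{eq:sdp} has a bounded feasible set and the strictly feasible point $(\frac rnI,0)$. Step 1 thus takes time polynomial in $n$ and $\log(1/\delta)$. Step 3 samples a determinantal process, which takes polynomial time \cite{hkpv}. Everything else consists of a bounded number of matrix products and eigenvalue, singular value and Schur decompositions. As usual for PFA, we count these as exact operations.

\section{Bounds for general prediction models}

Before analyzing this algorithm, we determine what the residual relaxation does guarantee. In this section $p$ is arbitrary, and $z$ need not be stationary.

\begin{definition}[Suitable model]
A prediction model is \textbf{suitable} if it assigns to every subspace $U$ a residual covariance $R_U\succeq0$ on $U$, such that $\err(U):=\tr R_U$ satisfies
\begin{equation}\label{eq:ic}
\tr(P_VR_U)\le\err(V)\qquad\text{for all }V\subseteq U.
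\end{equation}
\end{definition}

This is what the criteria of \cite{pfa} provide when they are applied to $z$ and its sub-signals. Orthogonal agnosticity makes $\err$ independent of the basis, and \eqref{eq:ic} is information consistency. The linear model \eqref{eq:err} is suitable, because further regressors cannot increase a least squares error.

\begin{definition}[Iterated relaxation]
Fix $n=n_0>\dots>n_m=r$ and let $U_0:=\R^n$. Let $U_j$ be spanned by eigenvectors for the $n_j$ smallest eigenvalues of $R_{U_{j-1}}$, with ties broken arbitrarily. Let $\mu_j$ be the smallest eigenvalue discarded in this step.
\end{definition}

\begin{thm}\label{thm:iter}
Consider a suitable model and a subspace $U^\star$ of dimension $r$ and error $\varepsilon$.
\begin{enumerate}
\item[(a)] If $\varepsilon=0$, no subspace of larger dimension has zero error, and $n_j=n-j$, then $U_m=U^\star$.
\item[(b)] Suppose that $\sqrt{\err(V)}\le\sqrt\varepsilon+\Lambda\,d(V,U^\star)$ for all $V$ of dimension $r$. If all $\mu_j$ are positive, then
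\[
\err(U_m)\le\varepsilon\prod_{j=1}^m\Big(1+\frac{\Lambda}{\sqrt{\mu_j}}\Big)^2 .
\]
\item[(c)] For the linear model, the supposition in (b) holds with
\[
\Lambda=1+\sum_{i=1}^p\norm{B_i}\,\big\lVert\av{z(t-i)z(t-i)^T}\big\rVert^{1/2},
\]
where the $B_i$ are optimal coefficients for $U^\star$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $V_0:=U^\star$, and let $V_j$ be an $r$-dimensional subspace of $U_j$ that contains $P_{U_j}V_{j-1}$. Then $V_m=U_m$, and $P_{V_j}$ agrees with $P_{U_j}$ on $V_{j-1}$. Since $R_{U_{j-1}}\succeq\mu_j(P_{U_{j-1}}-P_{U_j})$, inequality \eqref{eq:ic} gives
\begin{equation}\label{eq:step}
\mu_j\,d(V_{j-1},V_j)^2\le\tr(P_{V_{j-1}}R_{U_{j-1}})\le\err(V_{j-1}).
\end{equation}
In (a), $\mu_j$ is the largest eigenvalue of $R_{U_{j-1}}$. It is positive because $\dim U_{j-1}>r$. By \eqref{eq:step} and induction, $V_j=U^\star$ for all $j$.

For (b) put $s_j:=\sqrt\varepsilon+\Lambda\,d(V_j,U^\star)$, so that $\err(V_j)\le s_j^2$. By \eqref{eq:step} and the triangle inequality, $s_j\le(1+\Lambda/\sqrt{\mu_j})\,s_{j-1}$.

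For (c) let $A$ and $A_\star$ be orthonormal bases of $V$ and $U^\star$. Predict $A^Tz(t)$ by $A^TA_\star\sum_iB_iA_\star^TP_Vz(t-i)$. The residual is
\begin{multline*}
A^TA_\star\Big(A_\star^Tz(t)-\sum_iB_iA_\star^Tz(t-i)\Big)+A^T(I-P_{U^\star})z(t)\\
+A^TA_\star\sum_iB_iA_\star^T(I-P_V)z(t-i).
\end{multline*}
The root mean squares of the three terms are at most $\sqrt\varepsilon$, $d(V,U^\star)$ and $(\Lambda-1)\,d(V,U^\star)$.
\end{proof}

The case $m=1$ is the original algorithm. For it we obtain the bound asked for in \cite{pfa}:
\begin{equation}\label{eq:steep}
\err(U_1)\le\big(1+\Lambda/\sqrt{\lambda_{r+1}}\big)^2\,\err(U^\star).
\end{equation}
For stationary signals and $p=1$ we have $\Lambda\le2$ and $\lambda_{r+1}\le1$, so $\err(U_1)\le9\opt_r/\lambda_{r+1}$. Example \eqref{eq:ex} has $\err(U_1)\ge\opt_1/\lambda_2$ for every $\alpha>0$. Hence this bound is sharp up to the factor $9$, and a uniform guarantee needs a different relaxation.

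\section{Uniform Relaxation Gap Theorem}

\begin{thm}\label{thm:main}
There is an absolute constant $c$ such that for $p=1$, every stationary sphered signal and all $1\le r\le n$,
\[
\ell_r\le\opt_r\le c\,\ell_r .
\]
With probability at least $3/20$, the algorithm of section \ref{sec:sdp} returns a real subspace $U$ of dimension exactly $r$ with
\[
\err(U)\le c\,(\ell_r+\delta)\le c\,(\opt_r+\delta).
\]
\end{thm}

Repeating steps 3 and 4 and keeping the best result makes the failure probability exponentially small. The proof rests on five lemmas. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The first lemma expresses the error through the dilation $S$.

\begin{lem}\label{lem:basic}
Let $U\subseteq\C^n$ have dimension $k$ and orthonormal basis $A$.
\begin{enumerate}
\item[(i)] $\err(U)=\fro{(I-P_U)SA}^2=\frac12\fro{[S,P_U]}^2$.
\item[(ii)] A unitary polar factor $T$ of $A^*CA$ satisfies
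\[
\fro{SA-AT}^2=2(k-\norm{A^*CA}_*)\le2\err(U).
\]
\item[(iii)] If $V\subseteq U$ is invariant under $P_US|_U$, then $\err(V)\le\err(U)$.
\item[(iv)] Adding one dimension to $U$ increases the error by at most $1$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The identities follow by expanding the squares, since $S$ is unitary and $A^*SA=A^*CA$. The inequality in (ii) holds because the singular values of $A^*CA$ lie in $[0,1]$. In (iii) we have $(I-P_V)Sx=(I-P_U)Sx$ for $x\in V$. Part (iv) is immediate from \eqref{eq:errC}.
\end{proof}

The columns of $XQ$ are approximate eigenvectors of $S$. Orthonormalizing a subset of them can amplify their residuals without bound. The next lemma shows that volume sampling avoids this on average. For a matrix $F$ with independent columns and a matrix $E$ of the same shape, put
\[
q(F,E):=\fro{(I-P_F)E(F^*F)^{-1/2}}^2 ,
\]
where $P_F$ projects onto the range of $F$. If there are no columns, $q:=0$ and $\det F^*F:=1$.

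\begin{lem}\label{lem:vol}
Let $F$ and $E$ be arbitrary complex matrices of equal shape. Draw a set $J$ of columns with probability $\det(F_J^*F_J)/\det(I+F^*F)$. Then
\[
\mathbb E\,q(F_J,E_J)\le\fro{(I+FF^*)^{-1/2}E(I+F^*F)^{-1/2}}^2 .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:vol}]
Consider first a pair $F_0,E_0$ in which $F_0$ has independent columns. Let $\psi(w)$ be the exterior product of the columns of $F_0+wE_0$, i.e.\ the vector of its maximal minors. We claim that
\begin{equation}\label{eq:wedge}
\dist\big(\psi'(0),\C\psi(0)\big)^2=\det(F_0^*F_0)\,q(F_0,E_0).
\end{equation}
Multiplying both matrices on the right by $(F_0^*F_0)^{-1/2}$ divides both sides by $\det(F_0^*F_0)$. So we may assume that the columns $f_j$ of $F_0$ are orthonormal. With $e_j$ the columns of $E_0$, we have $\psi'(0)=\sum_jf_1\wedge\dots\wedge e_j\wedge\dots\wedge f_k$. The components of the $e_j$ in the range of $F_0$ contribute a multiple of $\psi(0)$. The other components contribute terms that are orthogonal to $\psi(0)$ and to each other. This proves \eqref{eq:wedge}.

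Now take $F_0=\binom FI$ and $E_0=\binom E0$. Up to signs that do not depend on $w$, the maximal minors of $F_0+wE_0$ are the minors of all sizes of $F+wE$. Thus $\psi$ is, up to these signs, the orthogonal sum of the vectors $\psi_J$ belonging to the pairs $F_J,E_J$. Allowing a separate scalar for each summand can only decrease the distance, so
\[
\dist\big(\psi'(0),\C\psi(0)\big)^2\ge\sum_{J:\,\psi_J(0)\ne0}\dist\big(\psi_J'(0),\C\psi_J(0)\big)^2 .
\]
By \eqref{eq:wedge}, this says $q(F_0,E_0)\ge\mathbb E\,q(F_J,E_J)$. Finally, $F_0^*F_0=I+F^*F$, and the upper left block of $I-P_{F_0}$ is $(I+FF^*)^{-1}$. So $q(F_0,E_0)$ is the claimed bound.
\end{proof}

\begin{lem}\label{lem:round}
With probability at least $3/20$, step 3 yields $\dim U_J\ge r$ and $\err(U_J)\le50\rho$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:round}]
The block inequality in \eqref{eq:sdp} means that $K=P^{1/2}K_0P^{1/2}$ for a contraction $K_0$. Hence $\tr(C^TK)\le\norm{P^{1/2}CP^{1/2}}_*$, and
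\[
\fro{SY-YO}^2=2\tr Y^2-2\norm{YSY}_*\le2\rho .
\]
Apply lemma \ref{lem:vol} to $F=XQ$ and $E=(SX-XO)Q$. Each column of $XOQ$ is a multiple of the corresponding column of $F$. Therefore $q(F_J,E_J)=q(F_J,SF_J)=\err(U_J)$ by lemma \ref{lem:basic}(i). With $\Gamma:=(I+Y^2)^{-1}$ we have $(I+X^2)^{-1/2}=\Gamma(I-Y^2)$, and so
\[
(I+X^2)^{-1/2}(SX-XO)(I+X^2)^{-1/2}=2\Gamma\big[(SY-YO)+Y(OY-YS)Y\big]\Gamma .
\]
Here $OY-YS=O(SY-YO)^TS$, $\norm\Gamma\le1$ and $\norm{\Gamma Y}\le\frac12$. It follows that
\[
\mathbb E\,\err(U_J)\le\big(\tfrac52\big)^2\fro{SY-YO}^2\le\tfrac{25}2\rho .
\]
By Markov's inequality, $\err(U_J)>50\rho$ has probability at most $\frac14$.

The generating function of $\dim U_J=|J|$ is $\det(I+wX^2)/\det(I+X^2)$. So $|J|$ is distributed as a sum of independent Bernoulli variables with parameters $(2y/(1+y^2))^2\ge y^2$, where $y$ runs through the eigenvalues of $Y$. If $y$ comes from the eigenvalue $\pi_a$ of $P$, then $y^2\ge(1-\frac1{10r})\pi_a$. As $\sum_a\pi_a=r$, we can couple $|J|$ with a sum $Z$ of independent Bernoulli variables with parameters $\pi_a$ such that $\Pr(|J|<Z)\le\frac1{10}$. By a theorem of Jogdeo and Samuels \cite{js}, a sum of independent Bernoulli variables with integer mean $r$ has median $r$. Thus $\Pr(Z\ge r)\ge\frac12$, and both assertions hold with probability at least $\frac12-\frac1{10}-\frac14=\frac3{20}$.
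\end{proof}

PFA needs real features. The real subspace underlying $U+\overline U$ can have a large error, because $U$ and $\overline U$ may be nearly parallel. We will keep only the positive or only the negative frequencies of $U$, together with some directions on which $S$ is close to $\pm1$.

\begin{lem}\label{lem:real}
From a complex subspace $U\subseteq\C^n$ one can compute a real subspace $V\subseteq\R^n$ with $\dim_\R V\ge\dim_\C U$ and $\err(V)\lesssim\err(U)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Let $k:=\dim U$ and $e:=\sqrt{\err(U)}$. Choose the basis $A$ in lemma \ref{lem:basic}(ii) such that $T=\diag(\omega_1,\dots,\omega_k)$. From now on we regard $\C^k$ as a real Euclidean space of dimension $2k$, and we write $\iota$ for multiplication by the imaginary unit.

\emph{The real part map.} Define $\Phi x:=\sqrt2\operatorname{Re}(Ax)\in\R^n$ and $G:=\Phi^T\Phi-I$. Since $|\Phi x|^2+|\Phi\iota x|^2=2|x|^2$, we have $\norm G\le1$ and $G\iota=-\iota G$. Since $S$ is real, $\fro{S\Phi-\Phi T}\lesssim e$. Comparing the Gram matrices of $S\Phi$ and $\Phi T$ gives $\fro{[T,G]}\lesssim e$. The block $G_{jl}$ of $G$ between two complex coordinate lines is conjugate-linear, so
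\begin{equation}\label{eq:blocks}
\sum_{j,l}|\omega_j-\overline{\omega_l}|^2\,\fro{G_{jl}}^2=\fro{[T,G]}^2\lesssim e^2 .
\end{equation}
Let $\sigma_j\in\{1,-1\}$ be nearest to $\omega_j$ and $h_j:=|\omega_j-\sigma_j|$. Put $\sigma:=\diag(\sigma_j)$ and $H:=\diag(h_j)$. Every symmetric operator $M$ satisfies
\begin{equation}\label{eq:slow}
\fro{[T,M]-[\sigma,M]}\le2\fro{HM}.
\end{equation}
Let $P_+$ project onto the coordinates with $\operatorname{Im}\omega_j\ge0$. Put $P_-:=I-P_+$ and $D:=P_+GP_++P_-GP_-$. For all $j,l$ we have $|h_j-h_l|\le|\omega_j-\overline{\omega_l}|$. If $j$ and $l$ belong to the same one of the two groups of coordinates, then also $h_j\le\sqrt2\,|\operatorname{Im}\omega_j|\le\sqrt2\,|\omega_j-\overline{\omega_l}|$. Hence \eqref{eq:blocks} yields
\begin{equation}\label{eq:HD}
\fro{[H,G]}\lesssim e,\qquad\fro{HD}\lesssim e .
\end{equation}

\emph{Two candidates.} Let $N$ be the spectral subspace of $D^2+\sigma D^2\sigma$ for the eigenvalues above $\frac1{16}$. Then $P_N$ commutes with $\iota$, $\sigma$ and $P_\pm$, and $P_N\preceq16(D^2+\sigma D^2\sigma)$. Consequently
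\begin{equation}\label{eq:N}
\fro{HP_N}\lesssim e,\qquad|Dx|\le\tfrac14|x|\quad\text{for }x\perp N .
\end{equation}
Put $N_\pm:=P_\pm P_N$, and let $W_\pm$ be the range of the projector $Q_\pm:=P_\pm+N_\mp$. Both spaces contain $N$ and are invariant under $\iota$ and $\sigma$. Their dimensions add up to $2k+\dim N$. By \eqref{eq:slow} and \eqref{eq:N}, $\fro{[T,Q_\pm]}=\fro{[T,N_\mp]}\lesssim e$. So the operators
\[
G_\pm:=Q_\pm GQ_\pm=P_\pm D+N_\mp GQ_\pm+P_\pm GN_\mp
\]
satisfy $\fro{[T,G_\pm]}\lesssim e$. By \eqref{eq:HD} and \eqref{eq:N} they also satisfy $\fro{HG_\pm}\lesssim e$, where we use $HG=GH+[H,G]$ for the last term. Now \eqref{eq:slow} gives $\fro{[\sigma,G_\pm]}\lesssim e$.

Put $G':=\frac12(G+\sigma G\sigma)$ and $G'_\pm:=Q_\pm G'Q_\pm$. These operators commute with $\sigma$, and
\begin{equation}\label{eq:Gprime}
\fro{G_\pm-G'_\pm}\lesssim e,\qquad\fro{HG'_\pm}\lesssim e .
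\end{equation}
Let $F_\pm\subseteq W_\pm$ be the spectral subspace of $G'_\pm$ for the eigenvalues below $-\frac78$. Our candidates are $L_\pm:=W_\pm\ominus F_\pm$. The projector $P_{F_\pm}$ commutes with $\sigma$ and is at most $(\frac87G'_\pm)^2$. Thus $\fro{[T,P_{F_\pm}]}\lesssim e$ by \eqref{eq:slow} and \eqref{eq:Gprime}, and
\begin{equation}\label{eq:L}
\fro{[T,P_{L_\pm}]}\lesssim e .
\end{equation}

\emph{One candidate is large.} We show that the linear map $(x,y)\mapsto P_N(x-y)$ is injective on $F_+\times\iota F_-$. A pair in its kernel has the form $x=w+u$, $y=w+v$, where $w\in N$, $u,v\perp N$, $P_+u=u$ and $P_-v=v$. Put $\nu^2:=|u|^2+|v|^2=|v-u|^2$. By \eqref{eq:N} and the $\sigma$-invariance of $N$, we have $|u^TG'u|\le\frac14|u|^2$, and likewise for $v$. Since $G'$ is a contraction that anticommutes with $\iota$,
\begin{align*}
\tfrac78\big(2|w|^2+\nu^2\big)&\le y^TG'y-x^TG'x\\
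&=v^TG'v-u^TG'u+2(v-u)^TG'w\ \le\ \tfrac14\nu^2+2\nu|w| .
\end{align*}
The quadratic form $\frac74|w|^2-2\nu|w|+\frac58\nu^2$ is positive definite, so $x=y=0$. Hence $\dim F_++\dim F_-\le\dim N$, and therefore $\dim L_++\dim L_-\ge2k$. Fix a sign for which $L:=L_\pm$ has dimension at least $k$.

\emph{Its image is predictable.} Let $V:=\Phi L$, and let $(x_i)$ be an orthonormal basis of $L$ consisting of right singular vectors of $\Phi|_L$. Then
\[
|\Phi x_i|^2=1+x_i^TG_\pm x_i\ge\tfrac18+x_i^T(G_\pm-G'_\pm)x_i .
\]
Call $i$ bad if $|\Phi x_i|<\frac14$. The number $b$ of bad indices is at most $256\fro{G_\pm-G'_\pm}^2\lesssim e^2$. After normalization, the nonzero vectors $\Phi x_i$ form an orthonormal basis of $V$. In lemma \ref{lem:basic}(i), a bad index contributes at most $1$, and any other index contributes at most $16|(S\Phi-\Phi P_LT)x_i|^2$. With \eqref{eq:L} we obtain
\[
\err(V)\le b+16\,\fro{(S\Phi-\Phi T)P_L+\Phi(I-P_L)TP_L}^2\lesssim e^2 .
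\]
Finally, $\dim V\ge k-b$. If $\dim V<k$, we add at most $b$ arbitrary directions and apply lemma \ref{lem:basic}(iv).
\end{proof}

\begin{lem}\label{lem:trim}
From a real subspace $V$ with $\dim V\ge r$ one can compute a real subspace $U$ of dimension $r$ with $\err(U)\le\err(V)$ if $r$ is even, and $\err(U)\lesssim\err(V)+\rho'$ if $r$ is odd.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:trim}]
The diagonal blocks of a real Schur form have size one or two and can be put in any order. So $P_VS|_V$ has an invariant subspace of dimension $r$ whenever $r$ is even or there is a real eigenvalue. In these cases lemma \ref{lem:basic}(iii) applies.

Otherwise $r$ is odd and $\dim V$ is even. Passing to an invariant subspace, we may assume $\dim V=r+1$. A unit eigenvector $a$ of $C+C^T$ for an eigenvalue of largest modulus satisfies $|Sa-\sigma a|^2=2\rho'$ for a sign $\sigma$. Let $b$ be the longer of the vectors $P_Va$ and $(I-P_V)a$. Then $|b|^2\ge\frac12$ and $|Sb-\sigma b|\le\sqrt{2\rho'}+\fro{[S,P_V]}$. Hence $\err(\R b)\lesssim\err(V)+\rho'$.

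By the commutator formula in lemma \ref{lem:basic}(i), the same bound holds for $V\ominus\R b$ if $b\in V$, and for $V\oplus\R b$ if $b\perp V$. The first space has dimension $r$. The second has the odd dimension $r+2$, so the compression of $S$ to it has a real eigenvalue, and the first paragraph applies.
\end{proof}

\begin{proof}[Proof of the uniform relaxation gap theorem]
Let $U$ be a real subspace of dimension $r$, and take real matrices $A$ and $T$ as in lemma \ref{lem:basic}(ii). The pair $P=AA^T$, $K=ATA^T$ is feasible for \eqref{eq:sdp}. Its value is $r-\norm{A^TCA}_*\le\err(U)$. If $r$ is odd, the orthogonal matrix $T$ has a unit eigenvector $x$ with eigenvalue $\sigma=\pm1$. Then $a:=Ax$ satisfies
\[
2\rho'\le2-2\sigma a^TCa=|Sa-\sigma a|^2\le\fro{SA-AT}^2\le2\err(U).
\]
This proves $\ell_r\le\opt_r$.

On the event of lemma \ref{lem:round}, lemmas \ref{lem:real} and \ref{lem:trim} produce a real subspace of dimension $r$ with error $\lesssim\ell_r+\delta$. Taking $\delta=0$ proves $\opt_r\lesssim\ell_r$.
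\end{proof}

\subsection{Arbitrary training phases}

Let $z(0),\dots,z(\tau)$ be any sample, sphered over the training phase $\Omega=\{1,\dots,\tau\}$. It becomes stationary if we replace $z(0)$ by $z(\tau)$. The cost of this change is measured by $\beta^2:=|z(\tau)-z(0)|^2/\tau$.

\begin{cor}
Let $p=1$ and run the algorithm on the modified sample. With probability at least $3/20$, its output satisfies $\err(U)\lesssim\opt_r+\beta^2+\delta$, where $\err$ and $\opt_r$ refer to the original sample.
\end{cor}

\begin{proof}
Let $Z_i$ map $a\in\R^n$ to the function $t\mapsto a^Tz(t-i)$ in $L^2(\Omega)$, and mark the objects of the modified sample by a tilde. The maps $Z_0$ and $\tilde Z_1$ are isometries. The difference $Z_1-\tilde Z_1$ has rank at most one and norm $\beta$. Moreover $\err(U)=\fro{(I-P_{Z_1U})P_{Z_0U}}^2$, and likewise for $\widetilde{\err}$.

If $\beta<1$, then $Z_1$ is injective and $d(\tilde Z_1U,Z_1U)\le\beta$. By the triangle inequality, the square roots of $\err(U)$ and $\widetilde{\err}(U)$ differ by at most $\beta$. The same holds if $\beta\ge1$. Indeed, $Z_1U$ and $\tilde Z_1U$ share a subspace of codimension at most one in each, so the errors differ by at most $1$. Now apply theorem \ref{thm:main} to the modified sample.
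\end{proof}

\section{Higher prediction orders}

For a statement about complexity, let the input consist of $r$ and the rational autocovariance matrices, at lags $0,\dots,p$, of a stationary signal before sphering. Let $\mathcal L$ be the bit length of the input.

\begin{thm}\label{thm:hard}
For every fixed $p\ge2$ there is a polynomial $f$ such that it is NP-hard to distinguish $\opt_r=0$ from $\opt_r\ge2^{-f(\mathcal L)}$.
\end{thm}

The error of a rational subspace can be computed exactly. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in $\mathcal L$ and $\log(1/\delta)$ can guarantee $\err(U)\le c\opt_r+\delta$ for $p\ge2$, whatever the factor $c$ is. In particular, the maximality of $r$ in theorem \ref{thm:iter}(a) is essential for these orders.

\begin{proof}
We reduce from the clique problem. The counting is the one known from partially ordered knapsacks \cite{jn}. Take a graph with edge set $\mathcal E$ and at least $k$ vertices, where $\binom k2\le|\mathcal E|$. Choose $M>\max(2,|\mathcal E|)$ of polynomial size, divisible by $p-2$ if $p>2$. Put $r:=kM+\binom k2$.

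\emph{The signal.} Let $g$ be a monic rational polynomial with simple roots on the unit circle. Equip $\mathcal H_g:=\R[s]/(g)$ with the inner product $(a,b)\mapsto\sum_{g(\omega)=0}a(\omega)\overline{b(\omega)}$. Multiplication by $s$ is orthogonal. Inner products of monomials are power sums of the roots, so they are rational and computable in polynomial time.

For each vertex $v$ take a copy of $\mathcal H_{g_0}$ with $g_0:=s^{pM}+1$. In it put
\[
x_{v,0}:=1+s,\qquad x_{v,j}:=s^{pj}\quad(1\le j<M).
\]
For the edges choose distinct rationals $c_e\in(0,1)$ with denominator $|\mathcal E|+1$, and put
\[
g_e:=(s^2-c_es+1)(s^{p-2}-1)=:s^p-\sum_{i<p}\gamma_{e,i}s^i,
\]
omitting the second factor if $p=2$. The roots of the first factor are not roots of unity, since $c_e$ is not an algebraic integer. So $g_e$ has simple roots on the unit circle and is coprime to $g_0$. The coefficient $\gamma_{e,1}$ equals $c_e$, $-1-c_e$ or $-c_e$ for $p=2$, $p=3$ or $p>3$ respectively. These coefficients are thus distinct and nonzero.

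Let $\mathcal H$ be the orthogonal sum of the vertex spaces and the spaces $\mathcal H_{g_e}$. For an edge $e=uv$, with its endpoints in a fixed order, put
\[
w_e:=1_e+g_e(s)^{-1}(x_{u,0}+x_{v,1}).
\]
Here $1_e$ is the unit of $\mathcal H_{g_e}$, and the inverse is taken in the vertex spaces. Let $W$ be the span of all $x_{v,j}$ and $w_e$, and let $n:=\dim W$. Each of these basis vectors $w$ defines one component of the signal: its value at time $t$ is the inner product of $s^tw$ with a common standard Gaussian vector in $\mathcal H$. This signal is stationary, and its rational autocovariances can be computed in polynomial time. Feature spaces correspond to subspaces of $W$.

\emph{The prediction rule.} The vectors $s^ix_{v,j}$ with $0\le i<p$ form a basis of the vertex spaces. Modulo these spaces, the vectors $s^iw_e$ form a basis of the edge spaces. So $\mathcal H=W\oplus sW\oplus\dots\oplus s^{p-1}W$ as a direct sum, and there are unique linear maps $b_i$ on $W$ with $s^pw=\sum_{i<p}s^ib_iw$. They satisfy
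\[
b_0w_e=\gamma_{e,0}w_e+x_{u,0}+x_{v,1},\qquad b_iw_e=\gamma_{e,i}w_e\quad(i\ge1).
\]
Each vertex block is invariant under all $b_i$. Dropping the index $v$, we have $s^px_0=x_1+sx_1$ and $s^px_{M-1}=-\sum_{i<p}(-s)^ix_0-(-1)^px_1$. Therefore
\begin{align*}
&b_0x_j=x_{j+1}\quad(j<M-1),&&b_0x_{M-1}=-x_0-(-1)^px_1,\\
&b_1x_0=x_1,\quad b_1x_{M-1}=x_0,&&b_1x_j=0\quad\text{otherwise}.
\end{align*}
If the graph has a $k$-clique, its vertex blocks and edge vectors span an $r$-dimensional subspace that is invariant under all $b_i$. Then $\opt_r=0$.

\emph{The algebra of the rule.} Let $\mathcal A$ be the unital algebra generated by $b_0$ and $b_1$. The map $b_1$ is nilpotent on the vertex blocks and has distinct nonzero eigenvalues on the $w_e$. So $\mathcal A$ contains the coordinate projector $\Pi_e$ onto each $w_e$, and the one onto the sum of the vertex blocks.

On a vertex block, $b_0$ is an invertible companion matrix. Hence $x_1=b_0x_0$ is cyclic for $b_0$, and the last coordinate functional is cyclic for its transpose. The map $b_1^2$ sends $x_{M-1}$ to $x_1$ and the other basis vectors to zero. So the products $b_0^ib_1^2b_0^j$ span all $M\times M$ matrices. It follows that $\mathcal A$ contains the maps $E_{ij}$ that send $x_{v,j}$ to $x_{v,i}$ for every $v$ and all other basis vectors to zero. It then also contains $E_{00}b_0\Pi_e$ and $E_{01}b_0\Pi_e$, which send $w_e$ to $x_{u,0}$ and to $x_{v,0}$. We call these last maps, the $E_{ij}$ and the $\Pi_e$ \emph{elementary}.

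\emph{A small error gives a clique.} Let $U\subseteq W$ have dimension $r$ and error $\varepsilon$. Let $P$ be the orthogonal projector onto $U$ for the inner product that makes the basis $(x_{v,j},w_e)$ orthonormal. Write $\approx$ for equality up to $2^{\mathrm{poly}(\mathcal L)}\sqrt\varepsilon$.

The Gram matrix of the basis $(s^ix_{v,j},s^iw_e)_{i<p}$ of $\mathcal H$ is positive definite and rational of polynomial bit length. Its eigenvalues thus lie between $2^{-\mathrm{poly}(\mathcal L)}$ and $2^{\mathrm{poly}(\mathcal L)}$. The prediction residual of $w\in U$ has the form $\sum_is^i(b_iw-u_i)$ with $u_i\in U$. Hence $(I-P)b_iP\approx0$. By the identity
\[
(I-P)abP=(I-P)aP\,bP+(I-P)a\,(I-P)bP,
\]
this extends to all words in $b_0,b_1$ of length at most $n^2$. These words span $\mathcal A$. Choose a basis among them. By Cramer's rule, the elementary maps have coefficients of size at most $2^{\mathrm{poly}(\mathcal L)}$ in this basis. So $(I-P)aP\approx0$ for every elementary map $a$.

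The set of all $\Pi_e$ and $E_{ij}$ is closed under transposition, so $[P,\Pi_e]\approx0$ and $[P,E_{ij}]\approx0$. This means
\[
P\approx(P'\otimes I_M)\oplus\diag(\pi_e)
\]
for a symmetric matrix $P'$ indexed by the vertices. Since $P^2=P$, we may round eigenvalues and assume that $P'$ is a projector and $\pi_e\in\{0,1\}$. Let $\mathcal F:=\{e:\pi_e=1\}$. The remaining elementary maps give $P'_{vv}\approx1$ for every endpoint $v$ of an edge in $\mathcal F$.

Now let $\varepsilon<2^{-f(\mathcal L)}$ with $f$ large enough. Comparing traces gives $M\operatorname{rank}P'+|\mathcal F|=r$. As $M>|\mathcal E|$, this forces $\operatorname{rank}P'=k$ and $|\mathcal F|=\binom k2$. Each endpoint has $P'_{vv}>k/(k+1)$, and $\tr P'=k$, so there are at most $k$ endpoints. Hence $\mathcal F$ is the edge set of a $k$-clique.
\end{proof}

\section{Future Work}

We have not optimized the constant in theorem \ref{thm:main}. For complex features, lemmas \ref{lem:round} and \ref{lem:basic}(iii) give the factor $50$, but the passage to real features makes it much larger. The best possible constant is unknown. In applications, $\ell_r$ certifies the quality of any candidate solution, so it could be used to assess both our rounding and existing heuristics. We have not carried out such experiments.

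For $p\ge2$, theorem \ref{thm:hard} leaves room for algorithms that return more than $r$ features or use a longer history than the optimum they are compared with. Whether either freedom permits a signal-independent guarantee remains open.

\begin{thebibliography}{99}
\bibitem{pfa} S.~Richthofer and L.~Wiskott. Predictable Feature Analysis. arXiv:1311.2503, 2013.
\bibitem{bt} G.~E.~P. Box and G.~C. Tiao. A canonical analysis of multiple time series. \emph{Biometrika} 64, 1977.
\bibitem{dqb} Y.~Dong, S.~J. Qin and S.~P. Boyd. Extracting a low-dimensional predictable time series. \emph{Optimization and Engineering} 23:1189--1214, 2022.
\bibitem{dca} D.~G. Clark, J.~A. Livezey and K.~E. Bouchard. Unsupervised discovery of temporal structure in noisy data with Dynamical Components Analysis. arXiv:1905.09944, 2019.
\bibitem{mq} Y.~Mo and S.~J. Qin. Probabilistic reduced-dimensional vector autoregressive modeling with oblique projections. arXiv:2401.07206, 2024.
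\bibitem{ssd} M.~Haseli and J.~Cort\'es. Learning Koopman eigenfunctions and invariant subspaces from data: Symmetric Subspace Decomposition. arXiv:1909.01419, 2019.
\bibitem{pad} G.~Conradie, N.~Boull\'e, J.-C. Loiseau, S.~L. Brunton and M.~J. Colbrook. Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091, 2026.
\bibitem{sc} D.~Shah and J.~Cort\'es. Subspace pruning via principal vectors for accurate Koopman-based approximations. arXiv:2605.13135, 2026.
\bibitem{wat} J.~Watrous. Simpler semidefinite programs for completely bounded norms. \emph{Chicago Journal of Theoretical Computer Science}, 2013.
\bibitem{dr} A.~Deshpande and L.~Rademacher. Efficient volume sampling for row/column subset selection. arXiv:1004.4057, 2010.
\bibitem{nst} A.~Nikolov, M.~Singh and U.~Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. \emph{SODA}, 2019.
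\bibitem{hal} P.~R. Halmos. Normal dilations and extensions of operators. \emph{Summa Brasiliensis Mathematicae} 2, 1950.
\bibitem{hkpv} J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. Determinantal processes and independence. \emph{Probability Surveys} 3, 2006.
\bibitem{js} K.~Jogdeo and S.~M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Annals of Mathematical Statistics} 39, 1968.
\bibitem{jn} D.~S. Johnson and K.~A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. \emph{Mathematics of Operations Research} 8, 1983.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Notation overview}\label{sec:notation}

\begin{tabular}{p{2.7cm}p{8.6cm}}
$n,\ r,\ p$ & input dimension, number of features, prediction order.\\
$P_U$ & orthogonal projector onto the subspace $U$.\\
$U\ominus V$ & orthogonal complement of $V$ in $U$.\\
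$|x|$ & Euclidean norm of a vector.\\
$\norm{\cdot},\ \fro{\cdot},\ \norm{\cdot}_*$ & operator norm, Frobenius norm, sum of singular values.\\
$d(U,V)$ & the metric $\fro{(I-P_V)P_U}=\fro{P_U-P_V}/\sqrt2$ on subspaces of equal dimension.\\
$A^*,\ [A,B]$ & conjugate transpose, commutator $AB-BA$.\\
$A\preceq B$ & $B-A$ is positive semidefinite.\\
$F_J$ & submatrix of $F$ formed by the columns in $J$.
\end{tabular}

\end{document}
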